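# Model selection and prediction in normal regression: a short proof of the Speed–Yu bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Speed and Yu (1993) found a lower bound on the error of prediction without refitting, after one of finitely many nested normal regression models has been selected. We prove their theorem from a truncation inequality and elementary facts about least squares. No estimate of a selection probability is needed, and the restriction on the FPE penalty disappears. One further lemma gives both of their achievability theorems under weaker hypotheses. We also treat APE, stochastic complexity and FPE, and correct two statements about these criteria.

*Key words and phrases:* Model selection, prediction lower bound, truncation, accumulated prediction error, AIC, BIC, FPE.

## 1. Introduction

This paper concerns the accuracy of least squares predictions from a selected model. Speed and Yu (1993), referred to as SY, studied prediction both with and without refitting. A lower bound for the first problem was already available from Rissanen (1986a). Their new bound for the second, Theorem 2.2, is what we take as the main theorem. Their Theorems 2.1 and 2.3 give conditions for achieving the two bounds. Earlier, Nishii (1984) had computed limiting risks of standard criteria when the future design repeats the observed one.

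The only proof of the main theorem known to us is the original. It uses a partitioned-inverse recursion, limits of bias and noise terms, a symmetry argument for rank one projections, and an underfitting bound whose proof is omitted. The proof given here observes that underfitting always costs at least a fixed multiple of $n$ on the scale of the theorem. Any rule can therefore be compared with one that never underfits, whatever its underfitting probability. This leaves a single cross term, which vanishes by independence or by the normal equations.

Section 2 states the three general theorems, each at least as strong as its namesake in SY. Section 3 deals with particular criteria, and Section 4 compares the arguments. Proofs are collected in Section 5. The main theorem needs only Subsection 5.1.

## 2. Selection and prediction in regression

Let $y_t=x_t'\beta+\epsilon_t$, where the $x_t\in\mathbf R^K$ are non-random and the $\epsilon_t$ are independent $N(0,\sigma^2)$. Model $M_k$, $1\le k\le K$, says that $\beta_j=0$ for $j>k$. Let $M_p$ be the smallest true model, so that $\beta_p\ne0$ if $p>1$. SY write $k^*$ for $p$.

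The matrix $X$ has rows $x_1',\dots,x_n'$. Its first $k$ columns form $X_k$, and the first $t$ rows of these form $X_k(t)$. The least squares estimate under $M_k$, *extended by zeros to a $K$-vector*, is $\hat\beta_n(k)$. Its residual sum of squares is $\mathrm{RSS}_n(k)$. We often drop $n$.

A selection rule $\hat k=\hat k_n$ is a function of $y=(y_1,\dots,y_n)'$ with values in $\{1,\dots,K\}$. For example, the FPE rule minimizes
$$\mathrm{FPE}_{\alpha_n}(k)=\mathrm{RSS}_n(k)+\alpha_nk,\qquad \alpha_n>0.$$
Ties go to the smallest index.

Throughout we assume
$$n^{-1}X'X\to C,\quad C\text{ positive definite}.\tag{2.1}$$
For some results we also need
$$\sup_t|x_t|<\infty.\tag{2.2}$$
SY assume that $N^{-1}\sum_{t=M+1}^{M+N}x_tx_t'\to C$ uniformly in $M$. Taking $M=0$ gives (2.1), and fixing one large $N$ gives (2.2).

### 2.1 Prediction with refitting

Here $y_{t+1}$ is predicted by $\hat y_{t+1}=x_{t+1}'\hat\beta_t(\hat k_t)$. Finitely many initial predictions may be arbitrary, with finite second moments. Rissanen (1986a) showed that for any predictors, and Lebesgue almost every parameter in $M_p$, the ratio in (2.4) below has lower limit at least $\sigma^2$. His result explains the target value but is not used in any proof.

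**THEOREM 2.1.** *Assume (2.1), (2.2) and*
$$\operatorname{pr}(\hat k_n>p)\to0,\qquad n\operatorname{pr}(\hat k_n<p)\to0.\tag{2.3}$$
*Then*
$$\frac{E\sum_{t=1}^n(y_t-\hat y_t)^2-n\sigma^2}{p\log n}\to\sigma^2.\tag{2.4}$$

SY require the two probabilities to be $O((\log n)^{-\alpha})$ and $O(n^{-2}(\log n)^{-c})$ respectively, with $\alpha>2$ and $c>1$.

### 2.2 Prediction without refitting

Now one fitted model is used to predict $m$ new responses. Their design matrix $\tilde X$ satisfies
$$S_m=m^{-1}\tilde X'\tilde X\to\tilde C,\quad\tilde C\text{ positive definite}.\tag{2.5}$$
Given $y$, the expected total squared error under $M_k$ is $\mathrm{PE}(k)=m\sigma^2+|\tilde X(\hat\beta(k)-\beta)|^2$. Put
$$R_{m,n}=nm^{-1}E\{\mathrm{PE}(\hat k_n)-m\sigma^2\}.$$
Let $C_k$ be the leading $k\times k$ block of $C$, and let $D_k$ consist of the first $k$ entries of column $k+1$ of $C$. Define $\tilde C_k$ and $\tilde D_k$ likewise.

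**THEOREM 2.2 (main theorem).** *Assume (2.1), (2.5) and one of the following:*

(A) $n\operatorname{pr}(\hat k_n<p)\to\infty$;

(B) $C_k^{-1}D_k=\tilde C_k^{-1}\tilde D_k$ *for* $p\le k<K$;

(C) $\hat k_n$ *minimizes* $\mathrm{FPE}_{\alpha_n}$, *for any sequence* $(\alpha_n)$.

*Then*
$$\liminf_{m,n\to\infty}R_{m,n}\ge\sigma^2\operatorname{tr}(C_p^{-1}\tilde C_p).\tag{2.6}$$

In SY, (A) asks that the underfitting probability have a positive limit, and (C) asks that $\alpha_n=o(n)$. We write a lower limit because the limit need not exist.

**THEOREM 2.3.** *Under (2.1), (2.3) and (2.5), $R_{m,n}\to\sigma^2\operatorname{tr}(C_p^{-1}\tilde C_p)$ as $m,n\to\infty$.*

SY obtain this for consistent rules whose underfitting probability is $o(n^{-2})$.

## 3. The APE, stochastic complexity and FPE rules

In this section $\sigma^2=1$, and (2.1) and (2.2) hold. For $p>1$, let $b>0$ be the limit of $n^{-1}$ times the squared distance from $X\beta$ to the column space of $X_{p-1}$. This is $b_{k^*-1}$ in SY. For $p=1$ the underfitting statements are vacuous.

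To define APE, suppose each $X_k(k)$ is nonsingular. Let $x_t(k)$ consist of the first $k$ entries of $x_t$, and for $t>k$ put
$$e_t(k)=y_t-x_t'\hat\beta_{t-1}(k),\qquad \mu_t(k)=x_t(k)'\{X_k(t-1)'X_k(t-1)\}^{-1}x_t(k).$$
The rule of Rissanen (1986b) minimizes $\mathrm{APE}(k)=\sum_{t=k+1}^ne_t(k)^2$. Write $\bar\mu=\max_{t>p}\mu_t(p)$.

**THEOREM 3.1.** *For the APE rule and every $0<\delta<1/(2+2\bar\mu)$,*
$$\operatorname{pr}(\hat k_n<p)=O(e^{-\delta bn}),\qquad\operatorname{pr}(\hat k_n>p)=O(n^{-\delta}).$$

*Remark.* Theorem 3.1 of SY states the rates $\exp\{-n\min(b/3,b^2/18)\}$ and $n^{-1/6}$. Its proof uses a moment generating function that is finite only if $\bar\mu<1/2$. In that case $\delta=1/3$ recovers both rates. Without a restriction on the design both rates are false, as Subsection 5.4 shows.

With a $N(0,\tau I)$ prior, the stochastic complexity (SC) rule minimizes
$$\log\det(I+\tau X_kX_k')+y'(I+\tau X_kX_k')^{-1}y.$$

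**THEOREM 3.2.** *For the FPE rule with $\alpha_n=o(n)$ and every $0<\delta<1/2$,*
$$\operatorname{pr}(\hat k_n<p)=O(e^{-\delta bn}),\qquad\operatorname{pr}(\hat k_n>p)=O(e^{-\delta\alpha_n}).$$
*The SC rule satisfies the same bounds with $\alpha_n=\log n$.*

**COROLLARY 3.1.** *Assume also (2.5).*

(i) *Both prediction bounds are achieved by APE, by SC, and by FPE whenever $\alpha_n\to\infty$ and $\alpha_n=o(n)$. This includes BIC, for which $\alpha_n=\log n$.*

(ii) *If $p<K$, FPE with constant $\alpha_n=\alpha$ achieves neither. This includes AIC, for which $\alpha=2$.*

Corollary 3.2(ii) of SY asserts failure whenever $p<K$ and $\lim\alpha_n/(2\log\log n)<1$. By (i), this is incorrect for sequences that tend slowly to infinity.

## 4. Discussion

The proof of Theorem 2.2 replaces Lemmas 5.6–5.11 and Corollaries 5.2–5.3 of SY, together with their appeal to Theorem 3.2. It keeps two of their ideas: case (A) is settled by the size of the bias, and in case (C) one minimizes FPE over the true models only.

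The step that shortens the argument is the truncation (5.1), which permits this change of rule without any knowledge of selection probabilities. The independence of a normal least squares estimate and its residual then does the work of the symmetry argument. That independence is classical. Related facts underlie the distribution theory after model selection in Leeb and Pötscher (2003) and Leeb (2006).

Case (C) uses only that the values of the criterion for $k\ge p$ are functions of the residual from $M_p$. It therefore applies unchanged when $\alpha_n$ is multiplied by the usual variance estimate from $M_K$.

In the remaining proofs, the use of the Cauchy–Schwarz inequality on the event of a wrong selection follows SY, as does the use of exponential moments. The expression of APE as a penalized residual sum of squares is due to Wei (1992). The facts about recursive residuals appear in Brown, Durbin and Evans (1975), and the determinant argument for (5.3) is familiar from Lai and Wei (1982). We derive what we need of each.

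## 5. Proofs

Dividing $y$ by $\sigma$, we may take $\sigma=1$. The integers $m$ and $n$ are always large enough for $S_m$ and $X'X$ to be nonsingular.

### 5.1 The lower bound

Put $d_k=\sqrt n(\hat\beta(k)-\beta)$. We use three facts.

(a) For $k\ge p$, $d_k$ is centred normal. Its covariance is $n(X_k'X_k)^{-1}$ bordered by zeros, which converges. Hence $E|d_k|^4=O(1)$.

(b) For $k<p$, coordinate $p$ of $d_k$ equals $-\sqrt n\beta_p$. Hence $|d_k|^2\ge n\beta_p^2$.

(c) The residual $r=y-X\hat\beta(p)$ is independent of $d_p$, the two being jointly normal and uncorrelated. For $k\ge p$, regressing $r$ on $X_k$ gives coefficients $\hat\beta(k)-\hat\beta(p)$ and residual sum of squares $\mathrm{RSS}(k)$. Hence $d_k-d_p$ and $\mathrm{RSS}(k)$ are functions of $r$.

**PROOF OF THEOREM 2.2.** Write $\langle u,v\rangle=u'S_mv$ and $\|u\|^2=\langle u,u\rangle$. By (2.5) this norm is equivalent to the Euclidean norm, uniformly for large $m$. We have
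$$R_{m,n}=E\|d_{\hat k}\|^2,\qquad E\|d_p\|^2\to\operatorname{tr}(C_p^{-1}\tilde C_p).$$
By (b) there is $c>0$ with $\|d_k\|^2\ge cn$ for all $k<p$. Under (A), therefore, $R_{m,n}\ge cn\operatorname{pr}(\hat k<p)\to\infty$.

For the other cases, let $\ell\ge p$ be any random index that equals $\hat k$ whenever $\hat k\ge p$. Then
$$\|d_{\hat k}\|^2\ \ge\ \min(\|d_\ell\|^2,cn)\ \ge\ \|d_\ell\|^2-\frac{\|d_\ell\|^4}{cn}.\tag{5.1}$$
The second inequality holds because its right side is negative when $\|d_\ell\|^2>cn$. By (a), $E\|d_\ell\|^4\le\sum_{k\ge p}E\|d_k\|^4=O(1)$. Expanding $\|d_p+(d_\ell-d_p)\|^2$ and dropping the last square gives
$$R_{m,n}\ge E\|d_p\|^2+2E\langle d_p,d_\ell-d_p\rangle-O(n^{-1}).\tag{5.2}$$
It remains to choose $\ell$ so that the middle term tends to zero.

Under (C), let $\ell$ minimize FPE over $k\ge p$. By (c), $d_\ell-d_p$ is a function of $r$, so it is independent of the centred vector $d_p$. The middle term is exactly zero.

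Under (B), let $\ell=\max(\hat k,p)$. By telescoping, it suffices to show that $E|\langle d_p,w\rangle|\to0$ for each $w=d_{k+1}-d_k$ with $p\le k<K$. The normal equations give $X_k'Xw=0$. Writing $\xi_{k+1}$ for column $k+1$ of $X$, we get
$$w=w_{k+1}g,\qquad g=(-\gamma',1,0,\dots,0)',\qquad\gamma=(X_k'X_k)^{-1}X_k'\xi_{k+1}\to C_k^{-1}D_k.$$
The first $k$ coordinates of the non-random vector $S_mg$ thus tend to $\tilde D_k-\tilde C_kC_k^{-1}D_k=0$. All later coordinates of $d_p$ vanish, so $E|\langle d_p,w\rangle|\le o(1)\,E(|d_p||w|)\to0$ by (a). □

### 5.2 Achieving the bounds

**LEMMA 5.1.** *Let $\ell\ge p$ be a random index. If $\operatorname{pr}(\hat k\ne\ell)\to0$ and $n\operatorname{pr}(\hat k<p)\to0$, then $E|d_{\hat k}-d_\ell|^2\to0$.*

**PROOF.** Write $d_k=a_k+z_k$ with $a_k=Ed_k$. Each $z_k$ is centred normal with bounded covariance. We have $a_k=0$ for $k\ge p$. For $k<p$ we have $|a_k|^2=O(n)$, since $(X_k'X_k)^{-1}X_k'X\beta$ converges. Now
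$$|d_{\hat k}-d_\ell|\le|a_{\hat k}|+2\max_k|z_k|\,1_{\{\hat k\ne\ell\}}.$$
By Cauchy–Schwarz, the mean square is at most $O(n)\operatorname{pr}(\hat k<p)+O(1)\operatorname{pr}(\hat k\ne\ell)^{1/2}$. □

**PROOF OF THEOREM 2.3.** The lemma with $\ell=p$ and the triangle inequality in $L^2$ give $E\|d_{\hat k}\|^2-E\|d_p\|^2\to0$. □

**PROOF OF THEOREM 2.1.** By (2.1) and (2.2), $\mu_t(k)$ is defined for large $t$ and is $O(1/t)$. Also $1+\mu_t(k)$ is the ratio of the determinants of $X_k(t)'X_k(t)$ and $X_k(t-1)'X_k(t-1)$. Summing from any fixed admissible index,
$$\sum_{t\le n}\mu_t(k)=\sum_{t\le n}\log\{1+\mu_t(k)\}+O(1)=k\log n+O(1).\tag{5.3}$$
Apply the lemma at sample size $t$, with $\ell=p$. Since $\epsilon_{t+1}$ is independent of the past and $x_{t+1}$ is bounded,
$$E(y_{t+1}-\hat y_{t+1})^2-1=t^{-1}E(x_{t+1}'d_{\hat k})^2=\mu_{t+1}(p)+o(1/t).$$
The sum over $t<n$ is $p\log n+o(\log n)$. □

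### 5.3 The selection criteria

Each criterion will be written as $\mathrm{RSS}(k)+Q(k)$ with $Q(k)\ge0$. Orthogonal projection gives
$$\mathrm{RSS}(p-1)-\mathrm{RSS}(p)=(\theta+Z)^2,\qquad W:=\mathrm{RSS}(p)-\mathrm{RSS}(K)\sim\chi^2_{K-p}.$$
Here $\theta\ge0$ is non-random, $\theta^2/n\to b$, and $Z$ is standard normal and independent of $r$. Since RSS decreases with $k$,
$$\hat k<p\ \Rightarrow\ (\theta+Z)^2\le Q(p),\qquad\quad\hat k=k>p\ \Rightarrow\ W+Q(p)-Q(k)\ge0.\tag{5.4}$$

**PROOF OF THEOREM 3.2.** For FPE, $Q(k)=\alpha_nk$. By (5.4), the underfitting probability is at most $\operatorname{pr}(Z\le\sqrt{p\alpha_n}-\theta)\le e^{-bn/2+o(n)}$. The overfitting probability is at most $\operatorname{pr}(W\ge\alpha_n)\le e^{-\delta\alpha_n}Ee^{\delta W}$.

For SC, the log determinant is nonnegative and equals $k\log n+O(1)$. The quadratic form equals $\min_v\{|y-X_kv|^2+|v|^2/\tau\}$, so it lies between $\mathrm{RSS}(k)$ and $\mathrm{RSS}(k)+|\hat\beta(k)|^2/\tau$. Given any $L$, (a) provides an $M$ with $\operatorname{pr}(|\hat\beta(p)|>M)=O(e^{-Ln})$. Outside this event, $Q(p)\le p\log n+O(1)$ and $Q(k)\ge k\log n-O(1)$ with non-random constants. The FPE argument now applies. □

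**PROOF OF THEOREM 3.1.** Fix $k$ and suppress it. Expanding the sum of squares about $\hat\beta_{t-1}$ gives
$$\mathrm{RSS}_t-\mathrm{RSS}_{t-1}=\min_v\{|X_k(t-1)v|^2+(e_t-x_t(k)'v)^2\}=\frac{e_t^2}{1+\mu_t}.$$
Since $\mathrm{RSS}_k(k)=0$, the APE penalty is $Q(k)=\sum_{t=k+1}^n\mu_te_t^2/(1+\mu_t)$.

Let $k\ge p$. The errors $e_s$, $s\le t$, do not change when a vector in the column space of $X_k$ is added to $y$. They are therefore functions of the residual vector at time $t$. That vector is independent of $(\hat\beta_t,\epsilon_{t+1})$, and hence of $e_{t+1}$. So the $e_t$ are independent $N(0,1+\mu_t)$ variables, and $Q(p)$ is a function of $r$. By (5.3) and $\sum\mu_t^2<\infty$,
$$Ee^{sQ(k)}=\prod_{t=k+1}^n(1-2s\mu_t)^{-1/2}=O(n^{sk})$$
for every real $s$ with $2s\max_t\mu_t(k)<1$.

For $0<s<1/(2\bar\mu)$, (5.4) and the independence of $Z$ and $r$ give
$$\operatorname{pr}(\hat k<p)\le Ee^{sQ(p)}\,Ee^{-s(\theta+Z)^2}=O(n^{sp})\exp\{-s\theta^2/(1+2s)\}.$$
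We can choose $s$ with $s/(1+2s)>\delta$, which proves the first bound.

For the second, choose positive $s_1,s_2,s_3$ with $s_1<1/2$, $s_2<1/(2\bar\mu)$ and $\sum1/s_i=1/\delta$. For $k>p$, (5.4) and Hölder's inequality give
$$\operatorname{pr}(\hat k=k)\le(Ee^{s_1W})^{\delta/s_1}(Ee^{s_2Q(p)})^{\delta/s_2}(Ee^{-s_3Q(k)})^{\delta/s_3}=O(n^{-\delta(k-p)}).\qquad\square$$

**PROOF OF COROLLARY 3.1.** For (i), Theorems 3.1 and 3.2 verify (2.3).

For (ii), let $\ell$ minimize FPE over $k\ge p$. Theorem 3.2 and Lemma 5.1 give $E|d_{\hat k}-d_\ell|^2\to0$. The vector $w=d_{p+1}-d_p$ is a non-random vector times a standard normal variable $U$, where
$$U^2=\mathrm{RSS}(p)-\mathrm{RSS}(p+1)=|Xw|^2/n.$$
We have $\ell=p+1$ on the event $F=\{U^2>\alpha,\ \mathrm{RSS}(p+1)-\mathrm{RSS}(K)<\alpha\}$. The two variables defining $F$ are independent chi-squares, so $\kappa=E(U^21_F)$ is positive and does not depend on $n$. By (c), uniformly in $x$,
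$$E(x'd_{\hat k})^2\ge E(x'd_p)^2+\kappa E(x'w)^2-o(1)|x|^2.$$

Averaging over the rows of $\tilde X$ makes (2.6) strict, because $E\|w\|^2$ is bounded away from zero. At sample size $t$, (c) also gives $t^{-1}E(x_{t+1}'w)^2=\mu_{t+1}(p+1)-\mu_{t+1}(p)$. By (5.3), the numerator in (2.4) is then at least $(p+\kappa-o(1))\log n$. □

### 5.4 Two counterexamples

These justify the remark after Theorem 3.1. In both, $K=2$ and $\eta=1/20$. The designs are eventually periodic and satisfy the uniform assumption of SY.

*Example 1 (underfitting).* Take $\beta=(0,1)'$ and $x_2=(0,\eta)'$. Otherwise let $x_t=(1,0)'$ for odd $t$ and $x_t=(0,1)'$ for even $t$. Then $b=1/2$, and the rate stated in SY is $e^{-n/72}$.

We have $\mathrm{APE}(2)\ge e_4(2)^2=(\epsilon_4-\epsilon_2/\eta)^2$. Also $\mathrm{APE}(1)=(\eta+\epsilon_2)^2+V$, where $V$ does not involve $\epsilon_2$ and $EV\sim3n/2$. By Markov's inequality, the event $\{V\le2n,\ |\epsilon_4|\le\sqrt n\}$ has probability at least $1/4-o(1)$. It is independent of $\{3\eta\le\epsilon_2/\sqrt n\le4\eta\}$. On their intersection, $\mathrm{APE}(1)<4n\le\mathrm{APE}(2)$. Hence
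$$\operatorname{pr}(\hat k<p)\ge e^{-9n/800+o(n)},$$
and $9/800<1/72$.

*Example 2 (overfitting).* Take $\beta=(1,0)'$, with $x_t=(\eta,1)'$ for odd $t$ and $x_t=(1,0)'$ for even $t$. The first term of the APE penalty gives $Q(1)\ge(\epsilon_2-\epsilon_1/\eta)^2/2$.

Model $M_2$ fits separate means to the odd and even observations. Let $V$ be $Q(2)$ with $\epsilon_1$ replaced by zero. Then $EV\le EQ(2)=2\log n+O(1)$, and
$$Q(2)\le2V+2\epsilon_1^2\sum_{j\ge2}\frac1{j(j-1)^2}\le2V+2\epsilon_1^2.$$
The event $\{V\le3\log n,\ |\epsilon_2|\le\sqrt{\log n}\}$ has probability at least $1/3-o(1)$. It is independent of $\{5\eta\le\epsilon_1/\sqrt{\log n}\le6\eta\}$. On their intersection, $Q(2)<8\log n\le Q(1)$, so $\hat k=2$. Hence
$$\operatorname{pr}(\hat k>p)\ge n^{-1/32+o(1)},$$
which is not $O(n^{-1/6})$.

## References

Brown, R. L., Durbin, J. and Evans, J. M. (1975). Techniques for testing the constancy of regression relationships over time, *J. Roy. Statist. Soc. Ser. B*, **37**, 149–192.

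Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems, *Ann. Statist.*, **10**, 154–166.

Leeb, H. (2006). The distribution of a linear predictor after model selection: unconditional finite-sample distributions and asymptotic approximations, *IMS Lecture Notes Monogr. Ser.*, **49**, 291–311.

Leeb, H. and Pötscher, B. M. (2003). The finite-sample distribution of post-model-selection estimators and uniform versus nonuniform approximations, *Econometric Theory*, **19**, 100–142.

Nishii, R. (1984). Asymptotic properties of criteria for selection of variables in multiple regression, *Ann. Statist.*, **12**, 758–765.

Rissanen, J. (1986a). Stochastic complexity and modeling, *Ann. Statist.*, **14**, 1080–1100.

Rissanen, J. (1986b). A predictive least squares principle, *IMA J. Math. Control Inform.*, **3**, 211–222.

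Speed, T. P. and Yu, B. (1993). Model selection and prediction: normal regression, *Ann. Inst. Statist. Math.*, **45**, 35–54.

Wei, C. Z. (1992). On predictive least squares principles, *Ann. Statist.*, **20**, 1–42.
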